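# Accelerated Rates for Compressed Federated Learning with Stateless, Anonymous Clients

Claude

*Autonomous unpublished manuscript*

**Abstract.** A federated problem with $N$ convex clients and condition number $\kappa\ge N$ can be solved with about $\sqrt{N\kappa}$ client contacts, and this is optimal. The known methods with this cost either keep a vector for every client or make about $\sqrt{\kappa/N}$ full passes over the clients. We show that neither is needed. Our method SNARE contacts random cohorts of $S$ stateless, anonymous clients and sees only sums of their compressed messages. It stores $O(\log\log\kappa)$ vectors and reaches error $\epsilon$ in
$$\tilde O\Big(\sqrt\kappa+\frac{(1+\omega)\sqrt{N\kappa}}{S}+\frac{1+\omega}{S}\min\Big\{N^2,\frac{\zeta^2}{\mu\epsilon}\Big\}\Big)$$
rounds. Here $\omega$ is the compression parameter, $\mu$ is the strong convexity, and $\zeta^2$ is the client-variance at the optimum. Logarithmically many full passes remove the last term. As a consequence, minimizing a convex finite sum without the indices of its components takes $\tilde\Theta(N^2+\sqrt{N\kappa})$ samples. This closes the gap between $N\sqrt\kappa$ and $\sqrt{N\kappa}$ left by Arjevani, Daniely, Jegelka and Lin. The results extend to problems that are not strongly convex.

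## 1 Introduction

In cross-device federated learning, a server trains a model with whichever devices happen to be available. It usually cannot summon a particular device, and it cannot count on a device to remember an earlier visit [13]. The training problem is
$$\min_{x\in\mathbb R^d}\Big\{f(x):=\frac1N\sum_{i=1}^N f_i(x)\Big\},\tag{1}$$
where only client $i$ can evaluate $f_i$. We study convex, $L$-smooth losses. We write $\kappa=L/\mu$ when they are $\mu$-strongly convex. Otherwise the role of $\kappa$ is played by $LR^2/\epsilon$, where $R$ bounds the distance to a solution.

### 1.1 Communication efficiency

Compression shortens each message, and partial participation lowers the number of messages in a round. Zhao, Burlachenko, Li and Richtárik [22] combined the two in COFIG and FRECON. For convex problems, their bound for COFIG is $O\big(\frac L\epsilon+\frac{(1+\omega)\sqrt N L}{S\epsilon}\big)$ rounds, which is not accelerated. With full participation, ADIANA [15] attains the accelerated rate $\tilde O(\omega+(1+\omega/\sqrt N)\sqrt\kappa)$, as shown in [7]. All these methods follow DIANA [17] in keeping a shift $h_i\in\mathbb R^d$ on every client for the whole run.

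**Table 1.** Client contacts for $S=1$, $\omega=0$ and $\kappa\ge N$, up to logarithmic factors. A full pass contacts every client exactly once.

| Algorithm | Contacts | Full passes | Persistent state per client |
|---|---|---|---|
| SGD [18] | $\kappa+\zeta^2/(\mu\epsilon)$ | none | none |
| SVRG [12] | $\kappa$ | logarithmic | none |
| Katyusha [1] | $\sqrt{N\kappa}$ | $\sqrt{\kappa/N}$ | none |
| RGEM [14] | $\sqrt{N\kappa}$ | none | one vector |
| COFIG [22], convex case | $\sqrt N\,\kappa$ | none | one vector |
| Accelerated Q-SVRG [3] | $N\sqrt\kappa+N^2$ | none | none |
| **SNARE** | $\sqrt{N\kappa}+\min\{N^2,\zeta^2/(\mu\epsilon)\}$ | none | none |
| **SNARE** with full passes | $\sqrt{N\kappa}$ | logarithmic | none |
| Lower bound [20] | $\sqrt{N\kappa}$ | any | any |
| Lower bound without indices [2, 3] | $\sqrt{N\kappa}+N^2$ | none | none |

### 1.2 What variance reduction asks of the clients

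Variance reduction relies on a reference gradient in which every client is counted exactly once. There are two standard ways to obtain one. SVRG, Katyusha and PP-MARINA [6] recompute it by full passes. RGEM, COFIG and FRECON maintain it through a vector stored for each client. Thus [22] removes periodic full participation at the price of client state.

Arjevani, Daniely, Jegelka and Lin [3] studied what is possible with neither, when an algorithm receives random components without their indices. They recover an exact gradient from $\tilde O(N^2)$ samples and obtain complexity $\tilde O(N^2+N\sqrt\kappa)$. Their lower bound is $\tilde\Omega(N^2+\sqrt{N\kappa})$. For large $\kappa$, their upper bound is no better than the cost of full-batch acceleration, so the entire $\sqrt N$ gain of variance reduction is lost.

The gain is known to survive for least squares with a common minimizer [11], through an analysis that uses the fixed Hessian. For unbounded populations, order $\kappa$ samples are necessary even when a common minimizer exists [21]. This leaves the following question.

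> *Can stateless, anonymous, randomly sampled clients attain the optimal accelerated rate for general convex losses?*

### 1.3 Our contributions

1. We give SNARE, whose accelerated term is $\sqrt{N\kappa}$ although it uses no client state, no client identities and no full passes. It works with any unbiased compressor and any cohort size (Theorems 1 and 2).
2. We determine the complexity of convex finite sums without indices, up to logarithmic factors. The lower bound of [3] is the right one (Corollary 3).
3. We show that logarithmically many full passes suffice for $\tilde O(\sqrt{N\kappa})$ contacts under arbitrary heterogeneity. If the clients share a minimizer, the same count holds with no full pass.

## 2 Preliminaries

Norms are Euclidean. For a strongly convex function $P$, we write $x_P$ for its minimizer and $\bar P=P-\min P$. We denote a minimizer of $f$ by $x^*$ and set $f^*=f(x^*)$. The notation $\tilde O$ hides an absolute constant and a fixed power of the logarithms of the problem parameters.

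### 2.1 Assumptions about the functions

**Assumption 1.** Every $f_i$ is convex and has an $L$-Lipschitz gradient, which client $i$ can evaluate exactly.

**Assumption 2.** Every $f_i$ is $\mu$-strongly convex.

We let $\zeta^2$ be an upper bound on $\frac1N\sum_i\|\nabla f_i(x^*)\|^2$. Heterogeneity away from $x^*$ is unrestricted. The server knows $N$ and the constants that appear in the theorems.

### 2.2 Compression operators and participation

An $\omega$-compression operator is a random map with $\mathbb E\,\mathcal C(v)=v$ and $\mathbb E\|\mathcal C(v)-v\|^2\le\omega\|v\|^2$. Each call uses fresh randomness.

A *cohort* is a uniformly random set of $S$ clients, independent of the past. In one *round*, each member of the current cohort sends one compressed vector, and the server receives the sum. As in [22], broadcasts are not compressed.

A cohort may stay for a *session* of $\tilde O(1+\omega)$ consecutive rounds, after which its members erase everything they computed. When $\omega=0$, one round per session suffices. No party ever uses a client's index.

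## 3 SNARE: Accelerated Algorithm with Stateless Clients

We describe SNARE (Stateless Nested-Anchor REduction of variance) in Section 3.1 and state its rates in Section 3.2. Section 3.3 explains the argument, and Appendix A contains the proofs.

### 3.1 SNARE algorithm

Suppose that Assumptions 1 and 2 hold and that $\kappa\ge N$. Put $\phi_i=f_i-\frac\mu2\|\cdot\|^2$ and $\phi=\frac1N\sum_i\phi_i$. Each $\phi_i$ is convex and $L$-smooth. Define
$$\mathcal F_\lambda=\Big\{\phi+\tfrac\lambda2\|\cdot\|^2+\text{an affine function}\Big\},$$
so that $f\in\mathcal F_\mu$.

A pair $(w,g)$ specifies a function $P\in\mathcal F_\lambda$, up to a constant, through $\nabla P(w)=g$. We call $w$ the *anchor*. Subproblems are always passed in this form. An error in $g$ therefore adds a linear term to the subproblem.

**Two kinds of averages.** Suppose client $i$ can compute a vector $v_i$ from the broadcast. Both averages use $\lceil m/S\rceil$ fresh cohorts, where $m$ is the *size*.

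In a *plain average*, each contacted client sends $\mathcal C(v_i)$ and the server averages the messages. The result is unbiased for $\frac1N\sum_iv_i$, with variance at most $\frac{1+\omega}{mN}\sum_i\|v_i\|^2$.

In a *balanced average*, each contacted client starts from $h=0$. In each round of its session, it sends $c=\mathcal C(v_i-h)$ and sets $h\leftarrow h+c/(1+\omega)$. By adding the messages, the server obtains the average of the final vectors $h$. This average has the form
$$\frac1N\sum_i(1+\xi_i)v_i+e',\qquad \sum_i\xi_i=0.\tag{2}$$
Here $1+\xi_i$ is the number of contacts with client $i$ divided by its expectation.

We call the average *$(\delta,\chi)$-good* if all $|\xi_i|\le\delta$ and every session ends with $\|h-v_i\|\le\chi\|v_i\|$. In that case $\|e'\|\le\chi\max_i\|v_i\|$. Lemma 4 gives a size $\tilde O(N/\delta^2)$ and a session length that make this likely.

To estimate $\nabla P(y)$ from $(w,g)$, we use
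$$\mathrm{Move}_{\lambda,\delta}(w,g;y)=g+\lambda(y-w)+\big[\text{balanced average of }\nabla\phi_i(y)-\nabla\phi_i(w)\big],$$
with accuracy parameters $(\delta,\delta/(2\kappa))$.

**Acceleration.** Every level of the method uses the following routine, in which $G$ is a random gradient estimator.

> **Algorithm 1.** $\mathrm{ACC}(G,\Lambda,x_0,n)$
>
> 1. Set $\eta=1/(20\Lambda)$, $A_t=\Lambda\eta^2t(t+1)/4$, $\alpha_t=A_{t+1}-A_t$ and $z_0=x_0$.
> 2. For $t=0,\dots,n-1$, set $u_t=(A_tx_t+\alpha_tz_t)/A_{t+1}$ and draw $G_t=G(u_t)$. Then set $x_{t+1}=u_t-\eta G_t$ and $z_{t+1}=z_t-\alpha_tG_t$.
> 3. Return $x_n$.

**Levels.** Let $K$ be a large absolute constant. Define levels $\ell=0,\dots,\bar\ell$ by
$$k_{\bar\ell}=(\kappa/N)^{1/40},\qquad k_{\ell-1}=k_\ell^{19/20},\qquad \lambda_\ell=\frac{L}{Nk_\ell^{40}},\qquad\delta_\ell=k_\ell^{-9},$$
where $\bar\ell\ge0$ is the least integer for which $k_0\le K$. Then
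$$\lambda_{\bar\ell}=\mu,\qquad \lambda_{\ell-1}=k_\ell^2\lambda_\ell,\qquad \lambda_0=\Theta(L/N),\qquad \bar\ell=O(\log\log\kappa).$$

Each level has two main procedures for the problem $(w,g)$ in $\mathcal F_{\lambda_\ell}$. Step moves a guess $s$ closer to the minimizer. Solve returns a better anchor.

> **Algorithm 2.** $\mathrm{Solve}_0(w,g)$, which also serves as $\mathrm{Step}_0(w,g,s)$
>
> 1. Set $\lambda=\lambda_0$, $\Lambda=2L$, $\tau=K^{-9}/5$ and $n=\lceil\sqrt{24000\Lambda/(\tau\lambda)}\rceil$. Set $b=64(1+\omega)n/\tau$ and $b'=8(1+\omega)L/(\tau\lambda)$.
> 2. For the current $(w,g)$, let $G_m(u)$ be $g+\lambda(u-w)$ plus a plain average of $\nabla\phi_i(u)-\nabla\phi_i(w)$ of size $m$.
> 3. Repeat $\lceil\log_2(4\Lambda/(\tau\lambda))\rceil$ times: compute $x=\mathrm{ACC}(G_b,\Lambda,w,n)$ and set $(w,g)\leftarrow(x,G_{b'}(x))$.
> 4. Return $w$.

> **Algorithm 3.** Level $\ell\ge1$
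>
> Write $k=k_\ell$, $\delta=\delta_\ell$, $\nu=\lambda_\ell$, $\lambda=\lambda_{\ell-1}$, $\Lambda=\lambda-\nu$, $q=\lceil\log_2(1/\delta)\rceil$ and $n=\lceil2200k\rceil$.
>
> $\mathrm{Anchor}_\ell(w,g,s)$:
> 1. Set $g'=g+\Lambda(w-s)$ and $y=w$.
> 2. Repeat $q$ times: $y\leftarrow\mathrm{Solve}_{\ell-1}\big(y,\mathrm{Move}_{\lambda,\delta}(w,g';y)\big)$. Return $y$.
>
> $\mathrm{Step}_\ell(w,g,s)$:
> 1. Compute $y=\mathrm{Anchor}_\ell(w,g,s)$ and $\hat g=\mathrm{Move}_{\nu,\delta}(w,g;y)$.
> 2. Define $G(u)$ as follows. Draw $J\ge1$ with $\Pr(J=j)=2^{-j}$. If $J>\lceil\log_2n\rceil$, output $0$. Otherwise set $u^0=u$, compute $u^j=\mathrm{Step}_{\ell-1}(y,\hat g+\Lambda(y-u),u^{j-1})$ for $j=1,\dots,J$, and output $\Lambda2^J(u^{J-1}-u^J)$.
> 3. Return $\mathrm{ACC}(G,\Lambda,s,n)$.
>
> $\mathrm{Solve}_\ell(w,g)$:
> 1. Set $s=w$. Repeat $q$ times: $s\leftarrow\mathrm{Step}_\ell(w,g,s)$.
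> 2. Return $\mathrm{Anchor}_\ell(w,g,s)$.

**The outer loop.** SNARE starts at $w=x^0$ and runs a logarithmic number of iterations. In each one it forms an estimate $\hat g$ of $\nabla f(w)$ and sets $w\leftarrow\mathrm{Solve}_{\bar\ell}(w,\hat g)$. If this call exceeds four times the bound on its expected length (Lemma 11), it is abandoned and $w$ is kept.

There are three options for $\hat g$.

- **Sampling.** Take a balanced average of the vectors $\nabla f_i(w)$.
- **Rounding.** Average the binary digits of these vectors over $\tilde O(N^2)$ contacts. Round each mean to a multiple of $1/N$, as detailed in Appendix A.5.
- **Full pass.** If this is available, hold one session with every client.

### 3.2 Convergence results for SNARE

**Theorem 1 (strongly convex case).** *Let Assumptions 1 and 2 hold with $\kappa\ge N$. Let $f(x^0)-f^*\le\Delta$, $0<\epsilon\le\Delta$ and $p\in(0,1)$. With probability at least $1-p$, SNARE returns $x$ with $f(x)-f^*\le\epsilon$ within*
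$$T=\tilde O\Big(\sqrt\kappa+\frac{(1+\omega)\sqrt{N\kappa}}S+\frac{1+\omega}S\min\Big\{N^2,\frac{\zeta^2}{p\mu\epsilon}\Big\}\Big)$$
*rounds. It makes no full pass, and the server stores $O(\log\log\kappa)$ vectors. If $O(\log\frac{2\kappa\Delta}{p\epsilon})$ full passes are allowed, the last term can be dropped.*

**Theorem 2 (convex case).** *Let Assumption 1 hold, with $\|x^0-x^*\|\le R$ and $LR^2/\epsilon\ge N$. With probability at least $0.9$, SNARE applied to a regularized problem returns $x$ with $f(x)-f^*\le\epsilon$ within*
$$T=\tilde O\Big(\Big(1+\frac{(1+\omega)\sqrt N}S\Big)\sqrt{\frac{LR^2}\epsilon}+\frac{1+\omega}S\min\Big\{N^2,\frac{\zeta^2R^2}{\epsilon^2}\Big\}\Big)$$
*rounds. Logarithmically many full passes remove the last term.*

Theorem 2 has the same factor $1+(1+\omega)\sqrt N/S$ as COFIG. It replaces $1/\epsilon$ by $1/\sqrt\epsilon$ and needs no persistent shifts. The conditions $\kappa\ge N$ and $LR^2/\epsilon\ge N$ select the regime where acceleration reduces the number of contacts. They can always be enforced by increasing $L$.

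In the oracle model of [3], a sample is a uniformly random component whose index is hidden. Like Q-SVRG, our method evaluates the gradient of each sample at no more than two points.

**Corollary 3 (finite sums without indices).** *In this model, expected error $\epsilon$ is attained with*
$$\tilde O\big(N^2+\sqrt{N\kappa}\big)\qquad\text{and}\qquad\tilde O\big(N^2+\sqrt{NLR^2/\epsilon}\big)$$
*samples in the strongly convex and convex cases, respectively. The hidden factors do not depend on $d$ or $\zeta$.*

For small $\epsilon$ and large dimension, lower bounds of the same orders are recorded in [3, Fact 1]. The $N^2$ term comes from [2]. The accelerated term comes from [20], and it holds even for algorithms that choose their clients and have unlimited memory. Hence Corollary 3 is tight up to logarithmic factors, and the cost of anonymity is additive.

### 3.3 Proof sketch and technical novelty

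Suppose we move a reference gradient from $w$ to $y$ using $m$ random contacts. The usual analysis bounds the Euclidean norm of the error $e$. The resulting loss $\|e\|^2/\mu$ is about $\kappa/m$ times the current optimality gap. This forces $m\gtrsim\kappa$, which is the unaccelerated cost.

We use the direction of $e$ as well. Once $m\gg N$, the error has the form $\frac1N\sum_i\xi_i(\nabla\phi_i(y)-\nabla\phi_i(w))$ with every $\xi_i$ small. Let $D_i(u,x)=\phi_i(u)-\phi_i(x)-\langle\nabla\phi_i(x),u-x\rangle$. Then
$$\langle\nabla\phi_i(y)-\nabla\phi_i(w),u-u'\rangle=D_i(u,w)-D_i(u,y)-D_i(u',w)+D_i(u',y).\tag{3}$$
Each divergence is nonnegative. So $\langle e,u-u'\rangle$ is at most about $\sqrt{N/m}$ times a sum of divergences of the *average* function, with no dependence on $\kappa$.

A small optimality gap at $y$ does not control $D_i(u,y)$, because $y$ may lie beside a sharp corner. We therefore judge anchors by a stronger quantity. Let $D=\frac1N\sum_iD_i$ and $D_\lambda(u,x)=D(u,x)+\frac\lambda2\|u-x\|^2$. For $P\in\mathcal F_\lambda$ and $\beta\in(0,1)$, define the *residual*
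$$\mathcal R_\beta(P,x)=\sup_u\big\{P(x)-P(u)+\beta D_\lambda(u,x)\big\},\qquad\mathcal R=\mathcal R_{1/2}.\tag{4}$$
The residual controls the divergences in (3). Unlike the gradient norm, it is also stable under the errors that balanced averages make.

Points with small residual are produced by proximal steps at the next lower level. Higher levels are called less often, so they can afford more accurate averages. The scales can then grow doubly exponentially. There are only $O(\log\log\kappa)$ levels, and each loses a constant factor.

Several tools come from earlier work:

- Acceleration around proximal solves follows Catalyst [16].
- The randomized telescoping estimator comes from [4, 5].
- Lemma 8 is a variant of acceleration under strong growth [19].
- Repeated compression of a remainder appears in [10].
- Rounding empirical frequencies is the idea of [3].

Nested reference points [23] and statistical preconditioning [8] are related in spirit. The new ingredients are the residual (4), its stability under resampling, and the recursion that maintains it.

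## 4 Conclusion

For convex clients, the $\sqrt N$ gain of accelerated variance reduction does not depend on client state, client identities or frequent full participation. Without them, the only additional cost is an additive term of order at most $N^2$ contacts, up to logarithmic factors.

This is a complexity result. The constants and the power of the logarithm are large, and we do not propose SNARE as a practical method. The proof uses exact local gradients and convexity of every $f_i$, whereas [22] allows local noise and assumes only that $f$ is convex. With compression, it also uses sessions of $\tilde O(1+\omega)$ rounds. Whether one compressed message per contact suffices remains open.

## References

1. Z. Allen-Zhu. Katyusha: The first direct acceleration of stochastic gradient methods. *JMLR*, 2018.
2. Y. Arjevani. Limitations on variance-reduction and acceleration schemes for finite sums optimization. *NeurIPS*, 2017.
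3. Y. Arjevani, A. Daniely, S. Jegelka, H. Lin. On the complexity of minimizing convex finite sums without using the indices of the individual functions. arXiv:2002.03273, 2020.
4. H. Asi, Y. Carmon, A. Jambulapati, Y. Jin, A. Sidford. Stochastic bias-reduced gradient methods. *NeurIPS*, 2021.
5. Y. Carmon, A. Jambulapati, Y. Jin, A. Sidford. RECAPP: Crafting a more efficient catalyst for convex optimization. *ICML*, 2022.
6. E. Gorbunov, K. Burlachenko, Z. Li, P. Richtárik. MARINA: Faster non-convex distributed learning with compression. *ICML*, 2021.
7. Y. He, X. Huang, K. Yuan. Unbiased compression saves communication in distributed optimization: When and how much? *NeurIPS*, 2023.
8. H. Hendrikx, L. Xiao, S. Bubeck, F. Bach, L. Massoulié. Statistically preconditioned accelerated gradient method for distributed optimization. *ICML*, 2020.
9. W. Hoeffding. Probability inequalities for sums of bounded random variables. *JASA*, 1963.
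10. X. Huang, Y. Chen, W. Yin, K. Yuan. Lower bounds and nearly optimal algorithms in distributed learning with communication compression. *NeurIPS*, 2022.
11. P. Jain, S. Kakade, R. Kidambi, P. Netrapalli, A. Sidford. Accelerating stochastic gradient descent for least squares regression. *COLT*, 2018.
12. R. Johnson, T. Zhang. Accelerating stochastic gradient descent using predictive variance reduction. *NeurIPS*, 2013.
13. P. Kairouz et al. Advances and open problems in federated learning. *Found. Trends Mach. Learn.*, 2021.
14. G. Lan, Y. Zhou. Random gradient extrapolation for distributed and stochastic optimization. *SIAM J. Optim.*, 2018.
15. Z. Li, D. Kovalev, X. Qian, P. Richtárik. Acceleration for compressed gradient descent in distributed and federated optimization. *ICML*, 2020.
16. H. Lin, J. Mairal, Z. Harchaoui. A universal catalyst for first-order optimization. *NeurIPS*, 2015.
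17. K. Mishchenko, E. Gorbunov, M. Takáč, P. Richtárik. Distributed learning with compressed gradient differences. arXiv:1901.09269, 2019.
18. S. Stich. Unified optimal analysis of the (stochastic) gradient method. arXiv:1907.04232, 2019.
19. S. Vaswani, F. Bach, M. Schmidt. Fast and faster convergence of SGD for over-parameterized models and an accelerated perceptron. *AISTATS*, 2019.
20. B. Woodworth, N. Srebro. Tight complexity bounds for optimizing composite objectives. *NeurIPS*, 2016.
21. B. Woodworth, N. Srebro. An even more optimal stochastic optimization algorithm: Minibatching and interpolation learning. *NeurIPS*, 2021.
22. H. Zhao, K. Burlachenko, Z. Li, P. Richtárik. Faster rates for compressed federated learning with client-variance reduction. arXiv:2112.13097, 2021.
23. D. Zhou, P. Xu, Q. Gu. Stochastic nested variance reduction for nonconvex optimization. *NeurIPS*, 2018.

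## Appendix A. Proofs

Throughout, $C$ denotes absolute constants that do not depend on $K$.

### A.1 Balanced averages

**Lemma 4.** *Let $\delta,\chi,p_0\in(0,1)$ and $m\ge3N\delta^{-2}\ln(4N/p_0)$. With sessions of $\lceil(1+\omega)\ln(4m/(\chi^2p_0))\rceil$ rounds, a balanced average of size $m$ is $(\delta,\chi)$-good with probability at least $1-p_0$.*

*Proof.* The number of contacts with client $i$ is binomial with mean at least $m/N$. The Chernoff bound gives
$$\Pr(\max_i|\xi_i|>\delta)\le2Ne^{-\delta^2m/(3N)}\le p_0/2.$$
For any $v$, we have $\mathbb E\|v-\mathcal C(v)/(1+\omega)\|^2\le(1-\frac1{1+\omega})\|v\|^2$. By Markov's inequality, each session fails with probability at most $p_0/(4m)$. There are at most $2m$ sessions. ∎

We analyze the *ideal process*, in which every balanced average is drawn from its law given the past, conditioned on being good. Plain averages and the variables $J$ are unchanged. Appendix A.5 transfers the result to the real process.

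### A.2 The residual

The residual is nondecreasing in $\beta$. Since $D_\lambda$ is the Bregman divergence of every $P\in\mathcal F_\lambda$, we can also write
$$\mathcal R_\beta(P,x)=\sup_v\{-\langle\nabla P(x),v\rangle-(1-\beta)D_\lambda(x+v,x)\}.\tag{5}$$
Taking $u=x_P$ in (4), and using $D_\lambda(x+v,x)\ge\frac\lambda2\|v\|^2$ in (5), gives
$$\frac\lambda2\|x-x_P\|^2\le\bar P(x)\le\mathcal R_\beta(P,x)\le\frac{\|\nabla P(x)\|^2}{2(1-\beta)\lambda}.\tag{6}$$
Definition (4) also gives
$$D_\lambda(u,x)\le2\bar P(u)+2\mathcal R(P,x)\qquad\text{for all }u.\tag{7}$$

Call a vector $e$ a *$(\theta,a)$-tilt* of $P$ if
$$|\langle e,u-u'\rangle|\le\theta(\bar P(u)+\bar P(u'))+a\qquad\text{for all }u,u'.$$

**Lemma 5 (resampling errors are small tilts).** *Let $\lambda\ge\mu$ and $P\in\mathcal F_\lambda$. Suppose that*
$$e=\frac1N\sum_i\xi_i(\nabla\phi_i(y)-\nabla\phi_i(w))+e',\qquad|\xi_i|\le\delta,\qquad\|e'\|\le\frac{\delta\mu}2\|y-w\|.$$
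*Then $e$ is a $\big(4\delta,\,4\delta(\mathcal R(P,y)+\mathcal R(P,w))\big)$-tilt of $P$. In particular, this holds for the error of $\mathrm{Move}_{\lambda,\delta}(w,\nabla P(w);y)$ in the ideal process.*

*Proof.* By (3) and $D_i\ge0$, the first part of $e$ contributes at most
$$\delta\,[D(u,w)+D(u,y)+D(u',w)+D(u',y)]$$
to $|\langle e,u-u'\rangle|$.

Let $\Sigma$ be the sum of the squared distances of the same four pairs. The triangle inequality gives $\|y-w\|^2\le\Sigma$ and $\|u-u'\|^2\le\Sigma$. So $e'$ contributes at most $\frac{\delta\mu}2\Sigma$.

The total is at most $\delta$ times the sum of the four divergences $D_\lambda$. Apply (7) to each of them. For Move, the session error is at most $\frac\delta{2\kappa}L\|y-w\|=\frac{\delta\mu}2\|y-w\|$. ∎

**Lemma 6 (stability).** *Let $e$ be a $(\theta,a)$-tilt of $P$ with $\theta<1$, and let $\tilde P=P+\langle e,\cdot\rangle$. Then, for every $x$,*
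$$\mathcal R_{(1-\theta)\beta}(\tilde P,x)\le(1+\theta)\mathcal R_\beta(P,x)+a,\qquad\mathcal R_{\beta/(1+\theta)}(P,x)\le\frac{\mathcal R_\beta(\tilde P,x)+a}{1-\theta}.$$
*Moreover, $\bar P(x_{\tilde P})\le a/(1-\theta)$.*

*Proof.* The tilt condition gives
$$\tilde P(x)-\tilde P(u)+(1-\theta)\beta D_\lambda(u,x)\le2\theta\bar P(x)+(1-\theta)[P(x)-P(u)+\beta D_\lambda(u,x)]+a.$$
Together with (6), this proves the first claim.

Put $\varepsilon=\mathcal R_\beta(\tilde P,x)+a$. For every $u$, the tilt condition also gives
$$(1-\theta)\bar P(x)-(1+\theta)\bar P(u)+\beta D_\lambda(u,x)\le\varepsilon.$$
Taking $u=x_P$ shows that $\bar P(x)\le\varepsilon/(1-\theta)$. Add $2\theta\bar P(x)$ to both sides of the display and divide by $1+\theta$ to obtain the second claim. The third follows because $\mathcal R_\beta(\tilde P,x_{\tilde P})=0$. ∎

**Lemma 7 (change of scale).** *Let $F\in\mathcal F_\nu$, let $\lambda=k^2\nu$ with $k\ge1$, and let $P=F+\frac{\lambda-\nu}2\|\cdot-s\|^2$. For every $y$ and every $\beta\le7/8$,*
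$$\mathcal R(P,y)\le\mathcal R(F,y)+\lambda\|y-s\|^2,\tag{8}$$
$$\mathcal R_\beta(F,y)\le2k^2\mathcal R_\beta(P,y)+8k^2\lambda\|y-s\|^2.\tag{9}$$

*Proof.* For $\beta=1/2$, the expression in (5) for $P$ equals the one for $F$ plus $(\lambda-\nu)(\langle s-y,v\rangle-\frac14\|v\|^2)$. This extra term is at most $\lambda\|s-y\|^2$, which proves (8).

For (9), test (5) for $P$ at $tv$, where $t=1/(2k^2)$. Convexity gives $D(y+tv,y)\le tD(y+v,y)$. After dividing by $t$, we obtain
$$-\langle\nabla P(y),v\rangle\le(1-\beta)\big[D(y+v,y)+\tfrac\nu4\|v\|^2\big]+2k^2\mathcal R_\beta(P,y).$$
We also have $\|\nabla F(y)-\nabla P(y)\|\le\lambda\|y-s\|$. So the expression in (5) for $F$ is at most
$$2k^2\mathcal R_\beta(P,y)+\lambda\|y-s\|\|v\|-\tfrac\nu{32}\|v\|^2.$$
Maximizing over $\|v\|$ proves (9). ∎

### A.3 Acceleration with relative errors

**Lemma 8.** *Let $H$ be strongly convex and $\Lambda$-smooth, and let $\varphi\ge0$. Suppose that, for every $u$,*
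$$\mathbb E\|G(u)\|^2\le10\|\nabla H(u)\|^2+\frac{\Lambda(\bar H(u)+\varphi)}n,\qquad\|\mathbb EG(u)-\nabla H(u)\|^2\le\frac{\Lambda(\bar H(u)+\varphi)}{n^2}.$$
*Then $x_n=\mathrm{ACC}(G,\Lambda,x_0,n)$ satisfies $\mathbb E\bar H(x_n)\le6000\Lambda\|x_0-x_H\|^2/n^2+8\varphi$.*

*Proof.* Let $V_t=A_t\bar H(x_t)+\frac12\|z_t-x_H\|^2$. Note that $\alpha_t^2\le A_{t+1}\Lambda\eta^2$.

We first bound $\bar H(u_t)$. Smoothness gives $\bar H(u)\le2\bar H(x')+\Lambda\|u-x'\|^2$ for all $u,x'$. Take $x'=(A_tx_t+\alpha_tx_H)/A_{t+1}$ and use convexity to get
$$A_{t+1}\bar H(u_t)\le2V_t.\tag{10}$$

Now condition on the past. Write $v=\nabla H(u_t)$, $B=\mathbb EG_t-v$ and $Y=A_{t+1}(\bar H(u_t)+\varphi)$. Convexity gives
$$A_{t+1}\bar H(u_t)-A_t\bar H(x_t)\le\alpha_t\langle v,z_t-x_H\rangle.$$
Apply smoothness to $x_{t+1}$ and expand $\|z_{t+1}-x_H\|^2$. This yields
$$\mathbb EV_{t+1}\le V_t-A_{t+1}\eta\|v\|^2+A_{t+1}\eta\|v\|\|B\|+\alpha_t\|B\|\|z_t-x_H\|+A_{t+1}\Lambda\eta^2\,\mathbb E\|G_t\|^2.$$
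By Young's inequality and the hypotheses, the last three terms are at most
$$\tfrac12A_{t+1}\eta\|v\|^2+\frac Y{40n^2},\qquad\frac{V_t}n+\frac Y{800n},\qquad\tfrac12A_{t+1}\eta\|v\|^2+\frac Y{400n},$$
respectively. With (10), we get $\mathbb EV_{t+1}\le(1+2/n)V_t+A_n\varphi/n$. Hence $\mathbb EV_n\le e^2(V_0+A_n\varphi)$. The claim follows from $A_n\ge n^2/(1600\Lambda)$. ∎

### A.4 The recursion

Set $\tau_0=K^{-9}$ and $\beta_0=7/8$. For $\ell\ge1$, set $\tau_\ell=28\delta_\ell$ and $\beta_\ell=\beta_{\ell-1}/(1+4\delta_\ell)$.

For $\ell\ge1$ we have $k_\ell\ge K^{(20/19)^{\ell-1}}$. Thus, for large $K$, all these levels have $\delta_\ell\le1/100$ and $\beta_\ell\ge3/4$. Also $\tau_{\ell-1}\le28k_{\ell-1}^{-9}=28k_\ell^{-8.55}$, so
$$k_\ell^4\delta_\ell+k_\ell^8\tau_{\ell-1}\le29K^{-1/2}\qquad(\ell\ge1).\tag{11}$$

**Proposition 9.** *Let $K$ be sufficiently large. For every level $\ell$, every $F\in\mathcal F_{\lambda_\ell}$ and all $w,s$, with $g=\nabla F(w)$,*
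$$\mathbb E\|\mathrm{Step}_\ell(w,g,s)-x_F\|^2\le\tfrac1{16}\|s-x_F\|^2+\tau_\ell\,\mathcal R(F,w)/\lambda_\ell,\tag{12}$$
$$\mathbb E\,\mathcal R_{\beta_\ell}(F,\mathrm{Solve}_\ell(w,g))\le\tfrac1{16}\mathcal R(F,w).\tag{13}$$

Both the induction and the outer loop use the following consequence of (13).

**Lemma 10.** *Assume (13) at level $\ell$, and let $P\in\mathcal F_{\lambda_\ell}$. Let $e$ be a $(\theta,a)$-tilt of $P$ with $\theta\le1/20$ and $a\le\mathcal R(P,y)/25+a'$, where $a'\ge0$. Put $\beta=\beta_\ell/(1+\theta)$ and $y^+=\mathrm{Solve}_\ell(y,\nabla P(y)+e)$. Then*
$$\mathbb E\,\mathcal R_\beta(P,y^+)\le\tfrac12\mathcal R_\beta(P,y)+\tfrac54a'.$$

*Proof.* The call is made on $\tilde P=P+\langle e,\cdot\rangle$. Since $(1-\theta)\beta\ge1/2$, Lemma 6 gives $\mathcal R(\tilde P,y)\le1.05\,\mathcal R_\beta(P,y)+a$. Apply (13) and then the second inequality of Lemma 6:
$$\mathbb E\,\mathcal R_\beta(P,y^+)\le\frac1{0.95}\Big(\frac{1.05\,\mathcal R_\beta(P,y)+a}{16}+a\Big).$$
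Substitute the bound on $a$. ∎

*Proof of Proposition 9.* We use induction on $\ell$.

**Level 0.** Let $P\in\mathcal F_\lambda$, where $\lambda=\lambda_0\le L$. Convexity and smoothness of the $\phi_i$ give
$$\frac1N\sum_i\|\nabla\phi_i(u)-\nabla\phi_i(x_P)\|^2\le2LD(u,x_P)\le2L\bar P(u).$$
So if $(w,g)$ specifies $P$, then $G_m(u)$ is unbiased for $\nabla P(u)$, with variance at most $4(1+\omega)L(\bar P(u)+\bar P(w))/m$.

Let $w_j$ and $P_j$ be the anchor and the function after $j$ repetitions of Algorithm 2, with $P_0=F$. Then $P_{j+1}=P_j+\langle e_j,\cdot\rangle$, where the errors $e_j$ are martingale differences. Condition on the first $j$ repetitions. Lemma 8 with $\varphi=\tau\bar P_j(w_j)/16$, followed by the choice of $b'$, gives
$$\mathbb E\bar P_j(w_{j+1})\le\tau\bar P_j(w_j),\qquad\mathbb E\|e_j\|^2\le\tau\lambda\bar P_j(w_j).$$

Young's inequality gives $|\langle e_j,u-x_{P_j}\rangle|\le\bar P_j(u)+\|e_j\|^2/(2\lambda)$ for all $u$. It follows that $\bar P_{j+1}(x)\le2\bar P_j(x)+\|e_j\|^2/\lambda$ for all $x$. Therefore $\mathbb E\bar P_j(w_j)\le(3\tau)^j\bar F(w)$.

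At the final index $j$, we have $\nabla F(w_j)=\nabla P_j(w_j)-\sum_{i<j}e_i$. Since $3\tau\le1/2$,
$$\mathbb E\|\nabla F(w_j)\|^2\le(4\Lambda2^{-j}+4\tau\lambda)\bar F(w)\le\tau_0\lambda\,\mathcal R(F,w).$$
Strong convexity gives (12). Inequality (6) gives (13), provided $\tau_0\le1/64$.

**Level $\ell\ge1$.** Use the notation of Algorithm 3. Put $\rho_0=\mathcal R(F,w)$ and $r=\|s-x_F\|$. By (6), $\nu\|w-x_F\|^2\le2\rho_0$.

*Step 1: the new anchor.* We claim that $y=\mathrm{Anchor}_\ell(w,g,s)$ satisfies
$$\mathbb E\,\mathcal R_{\beta_\ell}(F,y)\le Ck^4(\nu r^2+\delta\rho_0).\tag{14}$$

The pair $(w,g')$ specifies $P=F+\frac\Lambda2\|\cdot-s\|^2\in\mathcal F_\lambda$. By (8),
$$\rho_P:=\mathcal R(P,w)\le5k^2\rho_0+2k^2\nu r^2.$$
Let $\varepsilon_j$ be the value of $\mathcal R_{\beta_\ell}(P,y)$ after $j$ repetitions. The first Move is exact, because $y=w$. Hence $\mathbb E\varepsilon_1\le\rho_P/16$.

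For later repetitions, Lemma 5 lets us apply Lemma 10 at level $\ell-1$, with $\theta=4\delta$ and $a'=4\delta\rho_P$. This gives
$$\mathbb E\varepsilon_{j+1}\le\tfrac12\mathbb E\varepsilon_j+5\delta\rho_P,\qquad\text{so}\qquad\mathbb E\varepsilon_q\le11\delta\rho_P.$$

Since $P(x_P)\le P(x_F)$ and $F(x_P)\ge F(x_F)$, we have $\|x_P-s\|\le r$. By (6), $\lambda\|y-s\|^2\le4\varepsilon_q+2\lambda r^2$. Now (9) gives
$$\mathcal R_{\beta_\ell}(F,y)\le34k^2\varepsilon_q+16k^4\nu r^2.$$
Taking expectations proves (14).

*Step 2: the problem at the new anchor.* In $\mathrm{Step}_\ell$, let $\tilde F\in\mathcal F_\nu$ be specified by $(y,\hat g)$. Write $\tilde x=x_{\tilde F}$, $\rho_1=\mathcal R_{\beta_\ell}(F,y)$ and $\tilde\rho=\mathcal R(\tilde F,y)$. Lemmas 5 and 6 give
$$\tilde\rho\le2\rho_1+4\delta\rho_0,\qquad\nu\|\tilde x-x_F\|^2\le9\delta(\rho_0+\rho_1).\tag{15}$$

Condition on $(y,\hat g)$. Define $P_u=\tilde F+\frac\Lambda2\|\cdot-u\|^2$ and $H(u)=\min P_u$. This Moreau envelope is $\Lambda$-smooth and has minimizer $\tilde x$. Its gradient is $\nabla H(u)=\Lambda(u-x_{P_u})$. It is strongly convex with parameter $\nu\Lambda/(\nu+\Lambda)\ge\nu/2$.

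By (8), (6) and $\nu\|u-\tilde x\|^2\le4\bar H(u)$,
$$\mathcal R(P_u,y)\le\tilde\rho+2\lambda\|u-\tilde x\|^2+2\lambda\|y-\tilde x\|^2\le8k^2(\tilde\rho+\bar H(u)).$$

*Step 3: the gradient estimator.* The calls inside $G(u)$ are made on $P_u$. Put
$$r_u=\|u-x_{P_u}\|,\qquad\sigma^2=8k^2\tau_{\ell-1}(\tilde\rho+\bar H(u))/\lambda.$$
Inequality (12) at level $\ell-1$ gives $\mathbb E\|u^j-x_{P_u}\|^2\le16^{-j}r_u^2+2\sigma^2$.

Let $\bar J=\lceil\log_2n\rceil$ and $\gamma=256n^2k^2\tau_{\ell-1}$. By (11), $\gamma\le1$ for large $K$. Then
$$\mathbb E\|G(u)\|^2\le\Lambda^2\sum_{j=1}^{\bar J}2^j\big(4\cdot16^{1-j}r_u^2+8\sigma^2\big)\le10\|\nabla H(u)\|^2+\frac{\Lambda\gamma(\tilde\rho+\bar H(u))}n.$$

The expectation of $G(u)$ telescopes to $\Lambda(u-\mathbb Eu^{\bar J})$. Using $\Lambda^2r_u^2\le2\Lambda\bar H(u)$, we get
$$\|\mathbb EG(u)-\nabla H(u)\|^2\le\Lambda^2(n^{-4}r_u^2+2\sigma^2)\le\frac{2\Lambda\bar H(u)}{n^4}+\frac{\Lambda\gamma(\tilde\rho+\bar H(u))}{16n^2}.$$
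So Lemma 8 applies with $\varphi=\gamma\tilde\rho$. Since $n\ge2200k$, the output $x$ satisfies
$$\nu\,\mathbb E\|x-\tilde x\|^2\le\tfrac\nu{200}\|s-\tilde x\|^2+32\gamma\tilde\rho.$$

*Step 4: closing the induction.* Remove the conditioning. The triangle inequality, (15) and (14) give
$$\begin{aligned}\nu\,\mathbb E\|x-x_F\|^2&\le\frac{\nu r^2}{50}+3\nu\,\mathbb E\|\tilde x-x_F\|^2+64\gamma\,\mathbb E\tilde\rho\\&\le\frac{\nu r^2}{50}+27\delta\rho_0+C(k^4\delta+k^8\tau_{\ell-1})(\nu r^2+\delta\rho_0).\end{aligned}$$
By (11), the last coefficient is at most $1/50$ for large $K$. This proves (12).

In $\mathrm{Solve}_\ell$, applying (12) $q$ times from $s=w$ gives $\nu\,\mathbb E\|s-x_F\|^2\le32\delta\rho_0$. By (14), the output has expected residual at most $Ck^4\delta\rho_0$. For large $K$, this is at most $\rho_0/16$, which proves (13). ∎

From now on $K$ is fixed.

**Lemma 11.** *A call to $\mathrm{Solve}_{\bar\ell}$ takes $\tilde O(\sqrt\kappa+(1+\omega)\sqrt{N\kappa}/S)$ rounds in expectation. The logarithms include $\log(1/p_0)$. The call stores $O(\bar\ell+1)$ vectors.*

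*Proof.* There is a quantity $U=\tilde O(\sqrt N+(1+\omega)N/S)$ with two properties. Algorithm 2 takes at most $U$ rounds, by its parameter choices. A Move at level $\ell$ takes at most $\delta_\ell^{-2}U=k_\ell^{18}U$ rounds, by Lemma 4.

Let $T_\ell$ be the expected length of $\mathrm{Step}_\ell$. It does not depend on the input vectors. A call to $\mathrm{Solve}_\ell$ has expected length at most $C\log(2k_\ell)T_\ell$.

A call to $\mathrm{Step}_\ell$ makes $q+1$ Moves and $q$ calls to $\mathrm{Solve}_{\ell-1}$. It also makes at most $2n$ calls to $\mathrm{Step}_{\ell-1}$ in expectation. Since $q=O(\log k_\ell)$ and $\log^2k_\ell=O(k_\ell)$,
$$T_\ell\le C(k_\ell T_{\ell-1}+k_\ell^{20}U).$$
We have $k_\ell k_{\ell-1}^{20}=k_\ell^{20}$, so induction gives $T_\ell\le(2C)^\ell k_\ell^{20}U$. Finally, $k_{\bar\ell}^{20}=\sqrt{\kappa/N}$ and $(2C)^{\bar\ell}=(\log\kappa)^{O(1)}$.

Each active procedure stores a constant number of vectors, and the recursion has depth $O(\bar\ell+1)$. ∎

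### A.5 Proofs of the main results

Fix a reference point $x^\circ$, and let $\zeta_\circ^2=\frac1N\sum_i\|\nabla f_i(x^\circ)\|^2$. Fix $m\ge1$ and put $\chi=\min\{1/(200\kappa),1/\sqrt{Nm}\}$.

**The three outer estimates.** Except with probability $p_0\le1/2$, each option returns a vector of the form (2) with
$$v_i=\nabla f_i(w),\qquad|\xi_i|\le1/100,\qquad\|e'\|\le\chi\max_i\|v_i\|.$$
In the ideal process we condition on this success event too.

For *sampling*, apply Lemma 4 with size at least $m$. This costs $\tilde O((1+\omega)(N+m)/S)$ rounds.

For a *full pass*, all $\xi_i$ are zero, and the cost is $\tilde O((1+\omega)N/S)$ rounds.

For *rounding*, first take a $(\frac1{100},\frac1{100})$-good average of the scalars $\|v_i\|$, each placed in one coordinate. Multiplying it by $2N$ gives a number $\Gamma$ with $\max_i\|v_i\|\le\Gamma\le3N\max_i\|v_i\|$. Each client writes its coordinates in binary on $[-\Gamma,\Gamma]$. Keeping $O(\log(Nd/\chi))$ digits changes $v_i$ by at most $\chi\max_i\|v_i\|$.

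Process the digit vectors, which lie in $\{0,1\}^d$, one at a time. Each coordinate of their population mean is a multiple of $1/N$. With $\tilde O(N^2)$ contacts, all sample means are within $1/(4N)$ of the population means with the required probability. This is Hoeffding's inequality, which also covers cohorts drawn without replacement [9]. Sessions with relative error $1/(5N\sqrt d)$ add at most $1/(5N)$, so rounding recovers the means exactly. Thus all $\xi_i$ are zero, and the cost is $\tilde O((1+\omega)N^2/S)$ rounds.

**One outer iteration.** We have $\max_i\|v_i\|\le L\|w-x^\circ\|+\sqrt N\zeta_\circ$. So $e'$ splits into two vectors, of norms at most $\frac\mu{200}\|w-x^\circ\|$ and $\zeta_\circ/\sqrt m$. Since $\sum_i\xi_i=0$,
$$\frac1N\sum_i\xi_i\nabla f_i(w)=\frac1N\sum_i\xi_i(\nabla\phi_i(w)-\nabla\phi_i(x^\circ))+\frac1N\sum_i\xi_i\nabla f_i(x^\circ).$$
The last sum has second moment at most $\zeta_\circ^2/m$ before conditioning, and at most twice that after conditioning.

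Consequently $\hat g-\nabla f(w)=e_1+e_2$. Here $e_1$ satisfies Lemma 5 for the pair $(w,x^\circ)$ with $\delta=1/100$, and $\mathbb E\|e_2\|^2\le6\zeta_\circ^2/m$. By Young's inequality and strong convexity, $e_2$ is a $(1/100,\,100\|e_2\|^2/\mu)$-tilt of $f$.

Lemma 10 therefore applies at level $\bar\ell$, with
$$\theta=\frac1{20},\qquad a'=\frac{\mathcal R(f,x^\circ)}{25}+\frac{100\|e_2\|^2}\mu.$$
Let $w^t$ be the iterate after $t$ outer iterations. Put $\varepsilon_t=\mathcal R_\beta(f,w^t)$, where $\beta=\beta_{\bar\ell}/1.05$. By Markov's inequality, a call is abandoned with conditional probability at most $1/4$. Hence
$$\mathbb E\varepsilon_{t+1}\le\tfrac34\mathbb E\varepsilon_t+\tfrac54\mathbb Ea'.$$
By (6), $\varepsilon_0\le8\kappa\Delta$ and $f(w^t)-\min f\le\varepsilon_t$. We conclude that, in the ideal process,
$$\mathbb E[f(w^t)-\min f]\le8\kappa\Delta\Big(\frac34\Big)^t+\frac{\mathcal R(f,x^\circ)}5+\frac{3000\,\zeta_\circ^2}{m\mu}.\tag{16}$$

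**Returning to the real process.** Because long calls are abandoned, the run has a deterministic budget of $T$ rounds. It contains at most $T$ estimates that were conditioned on success. Couple the real and ideal processes until the first failure. They then agree with probability at least $1-Tp_0$. The budget depends only polylogarithmically on $1/p_0$, so we can arrange $Tp_0\le p/2$ with $\log(1/p_0)=\tilde O(1)$.

*Proof of Theorem 1.* Take $x^\circ=x^*$, whose residual is zero. Choose
$$m=1+\frac{12000\,\zeta^2}{p\mu\epsilon},\qquad t=O\Big(\log\frac{2\kappa\Delta}{p\epsilon}\Big),$$
so that the right side of (16) is at most $p\epsilon/2$. Markov's inequality and the coupling give success probability at least $1-p$.

Use the cheaper of sampling and rounding, or use full passes if they are allowed. Add the cost of the outer estimates to Lemma 11, and note that $N\le\sqrt{N\kappa}$. ∎

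*Proof of Theorem 2.* Apply SNARE to $\tilde f_i=f_i+\frac\mu2\|\cdot-x^0\|^2$ with $\mu=\epsilon/(20R^2)$. The condition number is $1+20LR^2/\epsilon$, and the initial gap is at most $LR^2/2$.

Take $x^\circ=x^*$, the minimizer of the original $f$. By (6), $\mathcal R(\tilde f,x^*)\le\mu R^2=\epsilon/20$. Also $\zeta_\circ^2\le\zeta^2+\mu^2R^2$. With $m=O(1+\zeta^2R^2/\epsilon^2)$ and logarithmic $t$, the right side of (16) is at most $\epsilon/40$.

By Markov's inequality and the coupling with $p=0.1$, the regularized error is at most $\epsilon/2$ with probability at least $0.9$. Regularization adds at most $\mu R^2/2\le\epsilon/2$. The rounds are counted as in Theorem 1. ∎

*Proof of Corollary 3.* Take $S=1$ and $\omega=0$, and increase $L$ if necessary so that $\kappa\ge N$.

For the outer estimate, use the estimator of [3, Lemma 1], which temporarily stores up to $N$ vectors. It draws $\lceil2N^2\ln(2N/p_0)\rceil$ samples and rounds the frequency of each distinct gradient to a multiple of $1/N$. With probability at least $1-p_0$, it returns $\nabla f(w)$ exactly.

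Then $e_1=e_2=0$, so only the first term of (16) remains. This gives error $\epsilon'$ with probability $1-p$ using $\tilde O(N^2+\sqrt{N\kappa})$ samples, with no dependence on $d$ or $\zeta$.

Take $\epsilon'=\epsilon/(2\kappa)$ and $p=\epsilon/(8\kappa\Delta)$. Project the output onto the ball of radius $\sqrt{2\Delta/\mu}$ around $x^0$, which contains $x^*$. By smoothness and strong convexity, the error is at most $\epsilon/2$ on success and at most $4\kappa\Delta$ always. Its expectation is therefore at most $\epsilon$.

In the convex case, add $\frac\epsilon{2R^2}\|\cdot-x^0\|^2$ to each component and solve the resulting problem to expected error $\epsilon/2$. ∎
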